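\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf An Angle Criterion for False Change Points\\ in Functional Horseshoe Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional horseshoe smoothing is designed to keep the jumps of a functional trend and to flatten the periods between them.
We show that, when many basis functions share each local scale, the flattening depends on the angles between the jumps.
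Suppose that the number $L$ of basis functions is proportional to the number $n$ of points per curve and that the trend jumps twice.
If the jumps form a right or obtuse angle, the posterior has no false change in the limit.
If they form an acute angle, it reports a change at every time point, whatever the noise level.
For any number of jumps, we give a necessary and sufficient condition on the levels of the trend for false changes to be absent under all segment lengths and noise levels.
These results hold for every fixed prior of full support on the scales, including spike-and-slab priors.
When $L=o(n)$, we obtain the spurious increments in closed form and show that the Bayes factor turns against the true segmentation at an explicit multiple of $(n^2\log n)^{1/3}$ basis functions.
Allowing the increments to be correlated a priori restores consistency in the proportional regime.
\end{abstract}

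\section{Introduction}

Curves are now recorded on fine grids, and a flexible model for a sequence of curves uses many basis functions.
When the mean curve changes abruptly, the analyst wants to know when it changed and also when it stayed the same.

For scalar series, a standard Bayesian tool is the horseshoe prior \citep{cps} on successive differences \citep{fm}.
\cite{ws} extended it to curves under the name of functional horseshoe smoothing (FHS).
In FHS, one local scale governs all $L$ basis coefficients of a difference.
They proved a weak form of tail robustness, which concerns the preservation of one large jump for fixed $L$.
Other available theory treats contraction rates for scalar signals \citep{sc,ban}, the grouped horseshoe in fixed dimension \citep{hw}, and dependent local scales \citep{kmr,mk}.
To our knowledge, the effect of several functional jumps on the flat periods around them has not been studied.
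Nor is $L$ always small: in their application, \cite{ws} selected $L=27$ for curves observed at $n=35$ points.

For the scalar fused lasso, two successive jumps of the same sign cause spurious changes, a defect known as the staircase effect \citep{qj,rw}.
\cite{bv} studied the group fused lasso with fixed length and growing dimension, which is the regime that we adopt.
They proved consistency for one change and conjectured it for several changes in sufficiently different directions.
One might expect a heavy-tailed prior, which hardly shrinks large jumps, to be free of such conditions.

In this work, we show that FHS has a staircase effect of its own, and that its boundary is the right angle.
The reason is geometric.
Independent increments in high dimension are nearly orthogonal.
After two jumps at an acute angle, the trend has moved further than Pythagoras' theorem allows, and the model accounts for part of the excess by adding increments in between.
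When $L$ is proportional to $n$, this also biases the noise variance downward, which spreads the false changes over the whole series.

The marginal likelihood of the scales in FHS is a case of the objective function of sparse Bayesian learning with multiple measurement vectors.
Support recovery is known there for orthogonal sources without noise \citep{wr} and for independent Gaussian sources \citep{km}.
Closest to our approach, \cite{pr} treat correlated sources as a Kullback--Leibler projection problem and argue that the method is robust to correlation.
For the difference operator, we determine the support of this nonconvex projection under sign conditions on the jumps, with the noise variance unknown.
The tool is a discrete maximum principle that holds at every stationary point.

Section \ref{sec:model} describes the model and the posterior of its scales.
Section \ref{sec:theory} states the results, and Section \ref{sec:dis} discusses their scope.
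All proofs are in the appendices.

\section{Functional Horseshoe Smoothing with Many Basis Functions}\label{sec:model}

\subsection{Settings and models}

We observe $T$ curves at $n$ common points.
We identify a function with its vector of values and write $\ip{f}{g}_n=f^\top g/n$.
Let $\Phi$ be the $n\times L$ basis matrix, of rank $L<n$.
Let $D$ be the $p\times T$ matrix of forward differences of order $k+1$, where $p=T-k-1$.
The FHS model is
\begin{equation}\label{model}
\begin{gathered}
\bm y_t\sim N(Z_t,\sigma^2I_n),\qquad Z_t=\Phi\bm b_t,\qquad \bm\delta_t=(D\bm b)_t,\\
\bm\delta_t\mid\lambda_t,\tau,\sigma\sim N\big(\bm 0,\sigma^2\tau^2\lambda_t^2(\Phi^\top\Phi)^{-1}\big),\qquad \lambda_t,\tau\sim C^+(0,1),
\end{gathered}
\end{equation}
with conditional independence over $t$.
The prior of $\sigma^2$ is a fixed inverse gamma distribution, and that of $\bm b_1,\ldots,\bm b_{k+1}$ is flat.
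We write $\Pi(\cdot\mid\bm y)$ for the posterior and $\hat Z_t$ for the posterior mean.

The data are generated independently as $\bm y_t\sim N(Z^0_t,\sigma_0^2I_n)$.
The length $T$, the functions $Z_t^0$ and the variance $\sigma_0^2>0$ are fixed, while $n,L\to\infty$.
We assume throughout that
\begin{equation}\label{assume}
\ip{Z^0_t}{Z^0_{t'}}_n\to\ip{Z^0_t}{Z^0_{t'}},\qquad \min_{\bm b}\|Z_t^0-\Phi\bm b\|_n^2=o(L^{-1/2}),
\end{equation}
where $\ip{\cdot}{\cdot}$ is an $L^2$ inner product.
For Lipschitz functions and B-splines with equally spaced knots, the minimum is $O(L^{-2})$.

The differences $(DZ^0)_t$ vanish except on the set $\cC=\{u_1<\cdots<u_J\}$ of change points.
The jumps $d_j=(DZ^0)_{u_j}$ have positive norm.
Let $\cN=\{1,\ldots,p\}\setminus\cC$.
We denote by $\BF$ the Bayes factor of (\ref{model}) against the true segmentation, that is, against the same model with $\lambda_t=0$ for $t\in\cN$.
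A large value of $\BF$ is thus evidence for changes that did not occur.
For $k=0$, put $u_0=0$ and $u_{J+1}=T$.
The trend then equals a level $\mu_j$ on the segment $u_j<t\le u_{j+1}$, of length $m_j$, and $d_j=\mu_j-\mu_{j-1}$.

\subsection{Posterior of the scales}

Put
\[
\gamma_t=\tau^2\lambda_t^2,\quad \Gamma=\diag(\gamma),\quad w=\sigma^2/\sigma_0^2,\quad A=DD^\top,\quad K=A+\Gamma,\quad R=K^{-1}.
\]
Let $X$ be the $p\times L$ matrix with rows $(\Phi^\top\Phi)^{-1/2}\Phi^\top(D\bm y)_t/\sigma_0$, and let $S_n=XX^\top/L$.
Let $\hat w$ be the residual sum of squares from regressing each $\bm y_t$ on $\Phi$, summed over $t$ and divided by $\sigma_0^2T(n-L)$.
Given $(\Gamma,w)$, the columns of $X$ are independent $N(\bm0,wK)$ vectors under the model.
Hence the marginal likelihood is proportional to $\exp(-LF_n/2)$, where
\begin{equation}\label{Fn}
F_n(\Gamma,w)=\log\det(wK)+\frac{\tr(RS_n)}{w}+\nu_n\Big(\log w+\frac{\hat w}{w}\Big),\qquad \nu_n=\frac{T(n-L)}{L}.
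\end{equation}
Gaussian conditioning also gives
\begin{equation}\label{cond}
\sigma_0^{-1}(\Phi^\top\Phi)^{1/2}\bm\delta_t\mid\Gamma,w,\bm y\ \sim\ N\big((\Gamma RX)_t,\ w(\Gamma-\Gamma R\Gamma)_{tt}I_L\big).
\end{equation}
The Euclidean norm of the vector on the left is $\sqrt n\,\|(DZ)_t\|_n/\sigma_0$.

\section{Theoretical properties}\label{sec:theory}

\subsection{The angle criterion}

Let $k=0$, and define
\[
\rho_{ijl}=\ip{\mu_j-\mu_i}{\mu_l-\mu_j},\qquad 0\le i<j<l\le J.
\]
We call the levels \emph{turning} if all $\rho_{ijl}\le0$.
We call them \emph{advancing} if all $\rho_{ijl}\ge0$ and at least one is positive.
For example, equidistant levels are turning, and so is any trend with at most one jump.
A trend that is pointwise monotone in $t$ is advancing as soon as two of its jumps are not orthogonal.

\begin{theorem}\label{thm:angle}
Let $k=0$ and $L/n\to c\in(0,1)$.
\begin{itemize}
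\item[(i)] If the levels are turning, then for every $\eta>0$, in probability,
\[
\max_{t\in\cN}\|\hat Z_{t+1}-\hat Z_t\|_n\to0,\qquad \Pi\Big(\max_{t\in\cN}\|Z_{t+1}-Z_t\|_n\ge\eta\ \Big|\ \bm y\Big)\to0.
\]
\item[(ii)] If the levels are advancing, there is $\eta>0$ such that, with probability tending to one, $\min_{1\le t<T}\|\hat Z_{t+1}-\hat Z_t\|_n\ge\eta$ and
\[
\Pi\Big(\min_{1\le t<T}\|Z_{t+1}-Z_t\|_n\ge\eta,\ \ \sigma^2\le(1-\eta)\sigma_0^2\ \Big|\ \bm y\Big)\ge1-e^{-\eta n}.
\]
If $\cN\neq\emptyset$, then also $\BF\ge e^{\eta n}$ with probability tending to one.
\item[(iii)] If the levels are not turning, there are segment lengths, a noise level $\sigma_0$ and $\eta>0$ such that, with probability tending to one, the first maximum in (i) is at least $\eta$ and the posterior probability in (i) is at least $1-e^{-\eta n}$.
\end{itemize}
The statements about the posterior and its mean remain true under any fixed proper prior on $(\gamma,\sigma^2)$ with support $[0,\infty)^p\times(0,\infty)$.
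\end{theorem}

By (i) and (iii), the levels are turning if and only if false changes are absent for all segment lengths and noise levels.
For two jumps and $\cN\ne\emptyset$, (i) and (ii) give a dichotomy in every single configuration.
There is no false change if $\ip{d_1}{d_2}\le0$, and every time in $\cN$ is a false change if $\ip{d_1}{d_2}>0$.

The last sentence of the theorem shows that sharper spikes, heavier tails and dependence among the scales do not help.
Under a spike-and-slab prior on each $\gamma_t$, the posterior of the number of change points of an advancing trend concentrates on $T-1$.

\subsection{The critical number of basis functions}

We next ask how large $L$ must be for the effect to appear.
When $L=o(n)$, only consecutive jumps matter to first order.
Put $\chi_0=\chi_J=0$ and, for $0<j<J$ and $0<h<m$,
\[
\chi_j=\frac{\sigma_0^2\ip{d_j}{d_{j+1}}}{\|d_j\|^2\|d_{j+1}\|^2},\qquad
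q_m(h)=\frac{2m^2}{\{m+2(h-1)(m-h)\}\{m+2h(m-h-1)\}}.
\]
With $\chi^+=\max(\chi,0)$, define
\[
\cI=\sum_{j=0}^{J}\frac{(\chi_j^+)^2}{m_j^3}\sum_{h=1}^{m_j-1}h(m_j-h)q_{m_j}(h).
\]
Thus $\cI>0$ exactly when two consecutive jumps at an acute angle enclose a time in $\cN$.

\begin{theorem}\label{thm:rate}
Let $k=0$, $L/n\to0$ and $L/\log n\to\infty$.
\begin{itemize}
\item[(i)] For $t=u_j+h$ with $0<h<m=m_j$,
\[
\|\hat Z_{t+1}-\hat Z_t\|_n=\bigg\{\frac{2\sigma_0\chi_j^+\sqrt{h(m-h)}\,q_m(h)}{m^{3/2}}+o_P(1)\bigg\}\Big(\frac Ln\Big)^{3/2}+O_P\bigg(\sqrt{\frac{\log n}{n}}\bigg).
\]
If $\chi_j<0$, the first term can be omitted.
\item[(ii)] Suppose that $\cI>0$ and $L^3/(n^2\log n)\to\zeta\in[0,\infty]$. Put
\[
\zeta^*=\frac{\min(2J,\ 2|\cN|,\ p-1)}{6\,\cI}.
\]
In probability, $\BF\to0$ if $\zeta<\zeta^*$ and $\BF\to\infty$ if $\zeta>\zeta^*$.
If $\zeta=\infty$, then $\log\BF=\{\cI+o_P(1)\}L^3/n^2$.
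\end{itemize}
\end{theorem}

Up to order $(n^2\log n)^{1/3}$ basis functions, FHS flattens every constant period at a nearly parametric rate, although the unsmoothed fitted differences have size $\sqrt{L/n}$.
Beyond that order, it still does so between jumps at an obtuse angle.
Between jumps at an acute angle, it loses this rate at every time point.
The constant $\cI$ comes from the likelihood alone, whereas the numerator of $\zeta^*$ reflects the half-Cauchy priors.

\subsection{Higher-order differences}

For piecewise linear and higher-order trends, an obtuse angle no longer gives protection.

\begin{proposition}\label{prop:k}
Let $k\ge1$, $J=2$, $L/n\to0$ and $L/\log n\to\infty$.
Suppose that either $\ip{d_1}{d_2}>0$ and $\cN$ contains a time inside $[u_1,u_2]$, or $\ip{d_1}{d_2}<0$ and $\cN$ contains a time outside $[u_1,u_2]$.
Then Theorem \ref{thm:rate}(ii) holds with the constant $\cI$ given in (\ref{qp}) below, and this constant is positive.
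\end{proposition}

\subsection{A prior with correlated increments}

The cause of the failure is the conditional independence of the increments.
It can be removed by learning their covariance, in the spirit of \cite{em}.
We separate scales from correlations as in \cite{bmm}, and take
\begin{equation}\label{new}
(\bm\delta_1^\top,\ldots,\bm\delta_p^\top)^\top\sim N\big(\bm0,\sigma^2\,\Gamma\otimes(\Phi^\top\Phi)^{-1}\big),\qquad \Gamma_{tt'}=\tau^2\lambda_t\lambda_{t'}\Omega_{tt'}.
\end{equation}
Here $\Omega$ is uniformly distributed on the correlation matrices, independently of the other parameters.
The marginal prior of each $\bm\delta_t$ is the same as in (\ref{model}).

\begin{proposition}\label{prop:fix}
Let $L/n\to c\in(0,1)$. Under (\ref{new}), for every $k$, every trend and every $t$, the posterior of $(\|(DZ)_t\|_n,\sigma^2)$ concentrates at $(\|(DZ^0)_t\|,\sigma_0^2)$ in probability.
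\end{proposition}

\section{Discussion}\label{sec:dis}

Sharing a local scale among many coefficients lets the data determine that scale precisely.
The shape of its prior then matters little, and the assumption of independent increments matters a great deal.
We found that this assumption creates no false changes for turning trends, and creates them everywhere for advancing trends, which include monotone growth.
A drift that FHS reports between two similar jumps should therefore be checked with a smaller basis or under (\ref{new}).

The results have several limits.
They are asymptotic, with $T$ fixed and a common grid, and we have not measured the effect by simulation.
Theorem \ref{thm:angle}(i) excludes false changes but does not say that every true change is retained.
In the proportional regime, we have not classified the individual configurations whose levels are neither turning nor advancing.
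Finally, when $L=o(n)$ the spurious increments tend to zero, so thresholding can remove them.
In that regime they affect the rate of flattening and the weight of evidence.

\appendix
\section*{Appendix 1: Proofs of Theorem \ref{thm:angle} and Proposition \ref{prop:fix}}

Put $\theta_t=Z_t^0/(\sigma_0\sqrt c)$, $g_t=(D\theta)_t$ and $G=(\ip{g_t}{g_{t'}})$.
By (\ref{assume}) and the law of large numbers, $S_n\to S=A+G$ and $\hat w\to1$ in probability.
Also $\nu_n\to\nu=T(1-c)/c$.
Let $F$ be (\ref{Fn}) with these limits inserted.
Up to a constant,
\begin{equation}\label{KL}
F=\ell(wK,S)+\nu\ell(w,1),\qquad \ell(\Sigma,S)=\tr(\Sigma^{-1}S-I)-\log\det(\Sigma^{-1}S).
\end{equation}
Here $\ell\ge0$, with equality only for $\Sigma=S$.
The first lemma is the usual concentration argument for a misspecified model \citep{berk}.

\begin{lemma}\label{lem:conc}
Let $\Gamma$ range over a nonempty closed set of positive semidefinite matrices, and let the prior of $(\Gamma,w)$ have full support.
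The set $\cM$ of minimizers of $F$ is nonempty and compact.
For each open $U\supset\cM$ there are an open $V\supset\cM$ and $\eta>0$ such that, with probability tending to one,
\[
\inf_{U^c}F_n\ge\sup_VF_n+3\eta,\qquad \Pi(U^c\mid\bm y)\le e^{-\eta L}.
\]
\end{lemma}

\begin{proof}
With probability tending to one, $S_n\succeq A/2$, $\hat w\ge1/2$ and $\nu_n\ge\nu/2$.
Then $F_n$ and $F$ are both at least
\[
\log\det(wK)+\tfrac12\tr\{(wK)^{-1}A\}+\tfrac\nu2\{\log w+1/(2w)\},
\]
which has compact sublevel sets.
Moreover, $F_n\to F$ uniformly on compact sets in probability.
This proves the claim about $\cM$ and the first inequality.
The second follows from $\Pi(U^c\mid\bm y)\le e^{-3\eta L/2}/\Pi(V)$.
\end{proof}

Now let $k=0$ and let $\Gamma$ be diagonal. Define
\[
M=RSR-wR=R(G-\Gamma)R+(1-w)R.
\]
We have $\partial F/\partial\gamma_t=-M_{tt}/w$ and $w^2\partial F/\partial w=\nu(w-1)-\tr(KM)$.
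Hence every point of $\cM$ satisfies
\begin{gather}
M_{tt}\le0,\qquad\gamma_tM_{tt}=0\qquad(1\le t\le p),\label{kkt1}\\
\nu(w-1)=\tr(AM).\label{kkt2}
\end{gather}

We use the classical product form of the inverse of a tridiagonal matrix.
Let $(\phi_t)_{t=0}^T$ and $(\psi_t)_{t=0}^T$ solve $x_{t+1}+x_{t-1}=(2+\gamma_t)x_t$ for $1\le t\le p$, with $\phi_0=0$, $\phi_1=1$, $\psi_0=1$ and $\psi_T=0$.
Then $\phi$ is strictly increasing, $\psi$ is strictly decreasing, and
\[
\phi_t\psi_{t-1}-\phi_{t-1}\psi_t=1,\qquad R_{ij}=\phi_i\psi_j\quad(i\le j).
\]
We extend $R$ and $M$ by zero to the indices $0$ and $T$.
Put $a_t=\phi_t\psi_{t-1}+\phi_{t-1}\psi_t>0$.
The recursion gives $\phi_{t+1}\psi_{t-1}-\phi_{t-1}\psi_{t+1}=2+\gamma_t$, and therefore
\begin{equation}\label{tele}
\frac{\psi_{t-1}\psi_t}{a_t}-\frac{\psi_t\psi_{t+1}}{a_{t+1}}=\frac{(2+\gamma_t)\psi_t^2}{a_ta_{t+1}},\qquad
\frac{\phi_t\phi_{t+1}}{a_{t+1}}-\frac{\phi_{t-1}\phi_t}{a_t}=\frac{(2+\gamma_t)\phi_t^2}{a_ta_{t+1}}.
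\end{equation}

\begin{lemma}\label{lem:local}
Let $0\le u<v\le T$ and $m=v-u$, and suppose that $\gamma_t=0$ for $u<t<v$.
Let $\bar\theta$ be the mean of $\theta_{u+1},\ldots,\theta_v$, and put
\[
P=\sum_{i\le u}(\phi_i-\phi_{i-1})(\bar\theta-\theta_i),\qquad Q=\sum_{l>v}(\psi_{l-1}-\psi_l)(\theta_l-\bar\theta),\qquad\kappa=\ip PQ.
\]
Put also $\alpha=\|P\|^2-\sum_{t\le u}\gamma_t\phi_t^2$ and $\beta=\|Q\|^2-\sum_{t\ge v}\gamma_t\psi_t^2$.
Then, for $i,j\in\{u,v\}$,
\begin{equation}\label{rep}
M_{ij}=\alpha\psi_i\psi_j+\beta\phi_i\phi_j+\kappa(\phi_i\psi_j+\phi_j\psi_i)+(1-w)R_{ij}.
\end{equation}
Moreover,
\begin{equation}\label{off}
(m+2R_{uv})M_{uv}=R_{vv}M_{uu}+R_{uu}M_{vv}+m^2\kappa+(w-1)mR_{uv}.
\end{equation}
\end{lemma}

\begin{proof}
Both $\phi$ and $\psi$ are affine on $[u,v]$.
For $i\in\{u,v\}$, the sum $\sum_tR_{it}g_t=\sum_t(R_{i,t-1}-R_{it})\theta_t$ is therefore unchanged when $\theta_{u+1},\ldots,\theta_v$ are replaced by $\bar\theta$.
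After this replacement, $g_t=0$ for $u<t<v$.
Summation by parts then gives $P=\sum_{t\le u}\phi_tg_t$ and $Q=\sum_{t\ge v}\psi_tg_t$.
Hence $\sum_tR_{it}g_t=\psi_iP+\phi_iQ$, which gives (\ref{rep}).

Since $\phi$ and $\psi$ are affine on $[u,v]$, we have $\phi_v\psi_u-\phi_u\psi_v=m$ and $\phi_v\psi_u+\phi_u\psi_v=m+2R_{uv}$.
Insert (\ref{rep}) into $(m+2R_{uv})M_{uv}-R_{vv}M_{uu}-R_{uu}M_{vv}$.
The coefficients of $\alpha$, $\beta$, $\kappa$ and $1-w$ are $0$, $0$, $m^2$ and $-mR_{uv}$, respectively.
\end{proof}

The lemma always applies to $(u,v)=(t-1,t)$, and we then write $P_t,Q_t,\kappa_t,\beta_t$.
Note that $\kappa_t$ is a combination, with positive weights, of the numbers $\ip{\theta_t-\theta_i}{\theta_l-\theta_t}$ for $i<t<l$.
This is how the angles enter.
For $1\le t\le p$, define
\[
\xi_t=\|g_t\|^2+\frac{(2+\gamma_t)(2\kappa_t+1-w)}{a_ta_{t+1}}+\frac{2\{\psi_{t+1}\ip{P_t}{g_t}+\phi_{t+1}\ip{g_t}{Q_{t+1}}\}}{a_{t+1}}.
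\]

\begin{lemma}[Maximum principle]\label{lem:max}
Assume (\ref{kkt1}). If $\xi_t\le0$ for some $t$, then $\gamma_t=0$ for that $t$.
If $\xi_t>0$ for all $t$, then $\gamma_t=\xi_t$ for all $t$.
\end{lemma}

\begin{proof}
For $1\le t\le T$, put $e_t=(\psi_{t-1}^2M_{tt}-\psi_t^2M_{t-1,t-1})/a_t$, so that $e_T=0$.
By (\ref{rep}),
\[
e_t=\beta_t+(2\kappa_t+1-w)\psi_{t-1}\psi_t/a_t.
\]
Since $P_{t+1}=P_t+\phi_tg_t$ and $Q_t=Q_{t+1}+\psi_tg_t$, we have
\begin{align*}
\beta_t-\beta_{t+1}&=\psi_t^2(\|g_t\|^2-\gamma_t)+2\psi_t\ip{g_t}{Q_{t+1}},\\
\kappa_t-\kappa_{t+1}&=\psi_t\ip{P_t}{g_t}-\phi_t\ip{g_t}{Q_{t+1}}.
\end{align*}
Combining these with (\ref{tele}) yields
\begin{equation}\label{key}
e_t-e_{t+1}=\psi_t^2(\xi_t-\gamma_t).
\end{equation}
If $\gamma_t>0$, then $M_{tt}=0$, so $e_t\ge0\ge e_{t+1}$ and $\xi_t\ge\gamma_t>0$.
This proves the first claim.

For the second, suppose that the minimum of $M_{tt}/\psi_t^2$ over $0\le t\le p$ is negative and is attained at $t$.
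Then $t\geq1$, $\gamma_t=0$ and $e_t\le0\le e_{t+1}$.
By (\ref{key}), $\xi_t\le0$, which is a contradiction.
Hence all $M_{tt}$ and all $e_t$ vanish, and (\ref{key}) gives $\gamma_t=\xi_t$.
\end{proof}

\begin{lemma}\label{lem:sign}
Assume (\ref{kkt1}) and (\ref{kkt2}).
If the levels are turning, then $w\ge1$ and $\gamma_t=0$ for all $t\in\cN$.
If they are advancing, then $w<1$ and $\gamma_t>0$ for all $t$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Turning levels.}
Suppose that $w<1$.
Cut $\{1,\ldots,T\}$ into blocks $\{u+1,\ldots,v\}$ at the times where $\gamma_t>0$.
For each block, $M_{uu}=M_{vv}=0$.
Put $m=v-u$ and $V=\sum_{u<t\le v}\|\theta_t-\bar\theta\|^2$.
We compute $\tr(AM)=\tr(D^\top MD)$ in an orthonormal basis that contains, for each block, its normalized indicator and $m-1$ vectors supported on it with zero sum.

Such a zero-sum vector has the form $x=D^\top z$, with $z$ supported on $u<t<v$.
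Hence $\Gamma z=0$ and $Dx=Kz$, so that
\[
x^\top D^\top MDx=z^\top(S-wK)z=\Big\|\sum_tx_t\theta_t\Big\|^2+1-w.
\]
The total contribution of the block is therefore
\begin{equation}\label{block}
V+(m-1)(1-w)-2M_{uv}/m.
\end{equation}
For $i\le u$ and $l>v$, the turning property gives
\[
\ip{\bar\theta-\theta_i}{\theta_l-\bar\theta}=\frac1m\sum_{u<t\le v}\ip{\theta_t-\theta_i}{\theta_l-\theta_t}+\frac Vm\le\frac Vm.
\]
The weights in $P$ and $Q$ sum to $\phi_u$ and $\psi_v$, so $\kappa\le R_{uv}V/m$.
By (\ref{off}),
\[
\frac{2M_{uv}}m\le\frac{2R_{uv}}{m+2R_{uv}}V\le V.
\]
Thus (\ref{block}) is nonnegative and $\tr(AM)\ge0$, which contradicts (\ref{kkt2}).
Hence $w\ge1$.
For $t\in\cN$ we have $g_t=0$ and $\kappa_t\le0$, so $\xi_t\le0$, and Lemma \ref{lem:max} gives $\gamma_t=0$.

\textbf{Step 2: Advancing levels.}
Now all $\kappa_t\ge0$, and $\kappa_t>0$ for some $1<t<T$.
Suppose that $w\ge1$.
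Applying (\ref{off}) to each pair $(t-1,t)$, we obtain
\[
\frac12\tr(AM)=\sum_tM_{tt}-\sum_tM_{t-1,t}<\sum_{t=1}^pM_{tt}\Big(1-\frac{R_{t-1,t-1}}{a_t}-\frac{R_{t+1,t+1}}{a_{t+1}}\Big).
\]
Only times with $\gamma_t=0$ contribute to the last sum.
At such a time, put $x_\pm=\phi_{t\pm1}/\phi_t$ and $z_\pm=\psi_{t\pm1}/\psi_t$, so that $x_-+x_+=z_-+z_+=2$.
The two fractions equal $x_\pm z_\pm/(x_\pm+z_\pm)\le(x_\pm+z_\pm)/4$, and their sum is at most one.
Thus $\tr(AM)<0$, which contradicts (\ref{kkt2}).
Hence $w<1$.

The advancing property also gives $\ip{P_t}{g_t}\ge0$ and $\ip{g_t}{Q_{t+1}}\ge0$.
Therefore every $\xi_t$ is positive, and Lemma \ref{lem:max} completes the proof.
\end{proof}

\begin{lemma}\label{lem:nec}
If some $\rho=\rho_{ijl}$ is positive, there are segment lengths and a noise level for which no point of $\cM$ lies on the face $\gamma_\cN=0$.
\end{lemma}

\begin{proof}
Give the segments $i,j,l$ length $m$ and all other segments length one.
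Write $G=\varepsilon G^0$, where $\varepsilon=1/(c\sigma_0^2)$.

First fix $m$ and let $\varepsilon\to0$.
The expression (\ref{KL}) is $O(\varepsilon^2)$ at $(\gamma,w)=(0,1)$.
Hence its minimizers, on the whole space or on the face, have the form $\gamma=\varepsilon z$ and $w=1+\varepsilon\omega$ with $(z,\omega)$ bounded.
By Taylor expansion, each of the two minima equals
\[
\frac{\varepsilon^2}2\min_{z,\omega}\big\{\|Y_z-\omega I\|_F^2+\nu\omega^2\big\}+O(\varepsilon^3),\qquad Y_z=A^{-1/2}(G^0-\diag z)A^{-1/2},
\]
where $z\ge0$ ranges over the corresponding set.
On the face, $Y_z$ has rank at most $J$, so the expression in braces is at least $\|Y_z\|_F^2-(\tr Y_z)^2/p\ge(1-J/p)\|Y_z\|_F^2$.
On the whole space, we may take $\omega=0$.
It suffices to show that, as $m\to\infty$, the minimum of $\|Y_z/T\|_F^2$ on the face is bounded and exceeds its minimum on the whole space by a fixed amount.
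We can then fix a large $m$ and take $\varepsilon$ small.

The $t$th column of $A^{-1/2}$ has squared length $t(T-t)/T$.
Let $v_t$ be this column normalized to unit length.
For $t\le t'$,
\[
v_t^\top v_{t'}=\big[t(T-t')/\{t'(T-t)\}\big]^{1/2}.
\]
Every change point is within distance $J$ of $0$, $m$, $2m$ or $T$.
With $x=v_m$ and $y=v_{2m}$, it follows that, in Frobenius norm,
\[
Y_0/T=\tfrac29\big\{\|\mu_j-\mu_i\|^2xx^\top+\|\mu_l-\mu_j\|^2yy^\top+\rho(xy^\top+yx^\top)\big\}+o(1).
\]
On the face, we subtract from this a nonnegative combination of the matrices $v_tv_t^\top$, $t\in\cC$.
The optimal coefficients are bounded, because these matrices have unit norm and nonnegative inner products.
The terms with $t$ near $0$ or $T$ are asymptotically orthogonal to all the remaining terms, so dropping them costs at most $o(1)$.
The other $v_t$ equal $x+o(1)$ or $y+o(1)$, and both cases occur.

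Since $x^\top y\to1/2$, the least squares fit by $xx^\top$ and $yy^\top$ has positive coefficients.
It leaves the residual
\[
\tfrac29\rho\big\{xy^\top+yx^\top-\tfrac45(xx^\top+yy^\top)\big\}+o(1).
\]
For $t=\lfloor3m/2\rfloor\in\cN$, both $v_t^\top x$ and $v_t^\top y$ tend to $2^{-1/2}$.
The inner product of the residual with $v_tv_t^\top$ therefore tends to $2\rho/45>0$.
Allowing $z_t>0$ lowers the squared norm by $(2\rho/45)^2+o(1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:angle}]
We use Lemmas \ref{lem:sign} and \ref{lem:nec} and the compactness of $\cM$.
In case (i), $\gamma_\cN=0$ on $\cM$.
In case (ii), $\min_t\gamma_t$ and $1-w$ have positive lower bounds on $\cM$.
In case (iii), so does $\max_{t\in\cN}\gamma_t$.
By (\ref{cond}),
\begin{equation}\label{moment}
{\rm E}\big[\|(DZ)_t\|_n^2\mid\Gamma,w,\bm y\big]=\frac{\sigma_0^2L}{n}\big\{w\Gamma+\Gamma(RS_nR-wR)\Gamma\big\}_{tt}.
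\end{equation}
This converges uniformly on compact sets, and on $\cM$ its limit is $c\sigma_0^2w\gamma_t$ by (\ref{kkt1}).
By Gaussian concentration, a fixed deviation of $\|(DZ)_t\|_n^2$ from (\ref{moment}) has conditional probability exponentially small in $L$, uniformly for bounded $(\Gamma,w,S_n)$.
Lemma \ref{lem:conc} now gives all the statements about posterior probabilities.
Its first inequality, with $U$ disjoint from the face $\gamma_\cN=0$, gives the bound on $\BF$.

For the posterior mean, put $H={\rm E}[\Gamma R\mid\bm y]$.
Then $\|(D\hat Z)_t\|_n^2=\sigma_0^2(L/n)(HS_nH^\top)_{tt}$.
Since $S_n\to S\succ0$, this is comparable to the squared norm of row $t$ of $H$.
Row $t$ of $\Gamma R=I-AR$ has norm at most a constant times $\min(1,\gamma_t)$, because $R\preceq A^{-1}$.
Its diagonal entry is at least $\gamma_t/(2+\gamma_t)$.
Another application of Lemma \ref{lem:conc} finishes the proof.
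The prior entered only through its support.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}]
Equations (\ref{Fn}), (\ref{cond}) and (\ref{moment}) hold for any $k$ and any positive semidefinite $\Gamma$.
The support of $\Gamma$ under (\ref{new}) is the whole positive semidefinite cone.
By (\ref{KL}), $\cM=\{(G,1)\}$.
At this point, (\ref{moment}) tends to $c\sigma_0^2G_{tt}=\|(DZ^0)_t\|^2$.
Lemma \ref{lem:conc} and Gaussian concentration give the result.
\end{proof}

\section*{Appendix 2: Proofs of Theorem \ref{thm:rate} and Proposition \ref{prop:k}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Steps 1--4 hold for every $k$.
The quadratic approximation at a boundary point follows \cite{cher}.
Put $\epsilon=L/n$, $r_n=\epsilon+L^{-1/2}$, $B=(A_{\cN\cN})^{-1}$ and $W=-BA_{\cN\cC}$.
We index the columns of $W$ by $j=1,\ldots,J$.

\textbf{Step 1: Localization.}
Let $E$ be diagonal, with entries $\sqrt\epsilon$ on $\cC$ and $1$ on $\cN$.
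For a $p\times p$ matrix $Y$, write $\tilde Y=EYE$.
The matrix $G_n={\rm E}[S_n]-A$ is supported on $\cC\times\cC$.
By (\ref{assume}), $\tilde G_n\to\tilde G$, where $\tilde G_{u_iu_j}=\ip{d_i}{d_j}/\sigma_0^2$.
The mean of $EX/\sqrt L$ has bounded Frobenius norm.
Together with (\ref{assume}), this gives
\begin{equation}\label{noise}
\tilde S_n=\tilde A+\tilde G_n+O_P(L^{-1/2}),\qquad\hat w=1+o_P(L^{-1/2}).
\end{equation}
We use the coordinates $\vartheta=(\tilde\gamma,\omega)$, where $\tilde\gamma$ is the diagonal of $\tilde\Gamma$ and $w=\hat w+\nu_n^{-1/2}\omega$.
Up to a term free of $\vartheta$, $F_n$ equals
\[
\tilde F_n(\vartheta)=\log\det(w\tilde K)+\tr\{(w\tilde K)^{-1}\tilde S_n\}+\nu_n\ell(w,\hat w).
\]
Let $\Theta=(0,\infty)^\cC\times[0,\infty)^\cN\times\mathbb R$.
On compact subsets of $\Theta$, $\tilde F_n$ converges uniformly in probability, with two derivatives, to
\[
\sum_{u\in\cC}\Big(\log\tilde\gamma_u+\frac{\tilde G_{uu}}{\tilde\gamma_u}\Big)+\ell(A_{\cN\cN}+\Gamma_{\cN\cN},A_{\cN\cN})+\frac{\omega^2}2+\text{constant}.
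\]
The limit has the unique minimizer $\tilde\gamma_u=\tilde G_{uu}$, $\gamma_\cN=0$, $\omega=0$.
Its Hessian there is block diagonal, with positive definite blocks $\diag(\tilde G_{uu}^{-2})$, $B\circ B$ and $1$.
Here $\circ$ is the entrywise product.

The matrix $\tilde K$ lies between fixed multiples of $E^2+\tilde\Gamma$.
Put $s_t=w(E_{tt}^2+\tilde\gamma_t)$.
For some constant $C_0$, with probability tending to one,
\[
\tilde F_n\ge\sum_t\Big(\log s_t+\frac1{C_0s_t}\Big)-C_0+\nu_n\ell(w,\hat w).
\]
Thus each sublevel set eventually lies in a fixed compact subset of $\Theta$.
It follows that the minimizer $\hat\vartheta$ of $\tilde F_n$ converges to the minimizer of the limit.
By local strong convexity there is $\eta>0$ such that, with probability tending to one,
\begin{equation}\label{growth}
\tilde F_n(\vartheta)-\tilde F_n(\hat\vartheta)\ge\eta\min(1,\|\vartheta-\hat\vartheta\|^2)\qquad\text{for all }\vartheta.
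\end{equation}
The same holds on the face $\gamma_\cN=0$, with its own minimizer $\hat\vartheta_0$.

\textbf{Step 2: Expansion of the minimizer.}
Let $\vartheta_n$ be the point with $\Gamma=\diag(G_n)$ and $\omega=0$.
By (\ref{noise}), replacing $(S_n,\hat w)$ with $(A+G_n,1)$ changes $\nabla\tilde F_n(\vartheta_n)$ by $O_P(L^{-1/2})$.
After this replacement, the derivative in $\gamma_t$ is $-\{R(G_n-\Gamma)R\}_{tt}$, and the derivative in $w$ is $-\tr\{R(G_n-\Gamma)\}$.
Block inversion gives
\[
R_{\cC\cC}=\epsilon\diag(\tilde G_{n,uu}^{-1})+O(\epsilon^2),\qquad R_{\cN\cC}=WR_{\cC\cC}.
\]
The matrix $G_n-\Gamma$ is $O(1/\epsilon)$, is supported on $\cC\times\cC$, and has zero diagonal.
Hence the derivative in $w$ is $O(\epsilon)$.
For $u\in\cC$, the derivative in $\gamma_u$ is $O(\epsilon^2)$, so that in $\tilde\gamma_u$ is $O(\epsilon)$.
For $t\in\cN$, the derivative in $\gamma_t$ is $-\epsilon f_t+o(\epsilon)$, where
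\begin{equation}\label{f}
f_t=\sum_{i\ne j}W_{ti}W_{tj}\frac{\sigma_0^2\ip{d_i}{d_j}}{\|d_i\|^2\|d_j\|^2}.
\end{equation}
Define
\begin{equation}\label{qp}
z^*=\mathop{\rm argmin}_{z\ge0}\big\{\tfrac12z^\top(B\circ B)z-f^\top z\big\},\qquad\cI=\tfrac14f^\top z^*.
\end{equation}
The minimum value in (\ref{qp}) is $-2\cI$, so $\cI>0$ exactly when some $f_t>0$.
Step 5 shows that this $\cI$ agrees with the earlier one when $k=0$.

Since $\nabla\tilde F_n(\vartheta_n)=O_P(r_n)$, strong convexity places both $\hat\vartheta$ and $\hat\vartheta_0$ within $O_P(r_n)$ of $\vartheta_n$.
At this distance, replacing the Hessian by its limit changes gradients by $o_P(r_n)$ and values by $o_P(r_n^2)$.
Hence $\hat\gamma_\cN$ satisfies the optimality conditions of (\ref{qp}) with $f$ replaced by $\epsilon f+o_P(\epsilon)+O_P(L^{-1/2})$.
The solution of (\ref{qp}) is Lipschitz and positively homogeneous in $f$, so
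\begin{equation}\label{ghat}
\hat\gamma_\cN=\epsilon z^*+o_P(\epsilon)+O_P(L^{-1/2}).
\end{equation}
In the difference of the two minima, the blocks for $\cC$ and $\omega$ cancel.
Since $\epsilon\sqrt L+1=o(L\epsilon^2+\log n)$, we obtain
\begin{equation}\label{gap}
\tfrac L2\{\tilde F_n(\hat\vartheta_0)-\tilde F_n(\hat\vartheta)\}=\cI L\epsilon^2+o_P(L\epsilon^2+\log n).
\end{equation}

\textbf{Step 3: The posterior mean.}
Let $\cB(r)$ be the set of parameters within sup-distance $r$ of $\hat\vartheta$.
Put $r_-=1/(Lr_n)$ and $r_+=C_1\sqrt{\log n/L}$.
On $\cB(r_-)$, we have $L\{\tilde F_n-\tilde F_n(\hat\vartheta)\}=O_P(1)$ uniformly.
Given $\tau$, the $\gamma_t$ are independent with density
\begin{equation}\label{dens}
x\mapsto\frac{\tau}{\pi\sqrt x\,(\tau^2+x)}.
\end{equation}
Restricting to $1\le\tau\le2$ shows that the prior mass of $\cB(r_-)$ is at least a fixed negative power of $n$.
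By (\ref{growth}), for large $C_1$ the posterior mass outside $\cB(r_+)$ is at most $1/n$, with probability tending to one.
In particular,
\begin{equation}\label{laplace}
e^{-O_P(1)}\,\Pi\{\cB(r_-)\}\le\int e^{-L\{\tilde F_n-\tilde F_n(\hat\vartheta)\}/2}\,d\Pi\le2\,\Pi\{\cB(r_+)\}.
\end{equation}
The same bounds hold for the model on the face.

For $t\in\cN$, we have $(RX)_t=(\tilde K^{-1}EX)_t=(BX_\cN)_t+o_P(\sqrt L)$ uniformly on $\cB(r_+)$.
Also $\|(BX_\cN)_t\|^2/L\to B_{tt}$ in probability.
The complement of $\cB(r_+)$ contributes $O_P(n^{-1/2})$ to ${\rm E}[(\Gamma RX)_t\mid\bm y]$, because $\Gamma R$ is bounded and $\|X\|_F=O_P(\sqrt n)$.
By (\ref{cond}),
\begin{equation}\label{mean}
\|(D\hat Z)_t\|_n=\sigma_0\sqrt{\epsilon B_{tt}}\,\hat\gamma_t\{1+o_P(1)\}+O_P\big(\sqrt{\log n/n}\big).
\end{equation}

\textbf{Step 4: The Bayes factor.}
Assume $\cI>0$, so that $J\ge2$ and $|\cN|\ge1$.
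By (\ref{laplace}), $\log\BF$ differs from (\ref{gap}) by $O_P(\log n)$.
This settles the case $\zeta=\infty$.

Let $\zeta<\infty$.
Then $r_\pm=L^{-1/2}n^{o(1)}$, and $\max_{t\in\cN}\hat\gamma_t\le L^{-1/2}\log n$ with probability tending to one.
Put $\tau_-=L^{-1/4}$ and $\tau_+=\epsilon^{-1/2}$.
We evaluate the prior mass of the boxes from (\ref{dens}), up to factors $n^{o(1)}$.
Given $\tau$, a coordinate in $\cC$ contributes $L^{-1/2}\min(\tau/\tau_+,\tau_+/\tau)$.
A coordinate in $\cN$ contributes at most $\min(1,\tau_-/\tau)$, and this bound is attained for $\tau\ge\tau_-$.
The factor $L^{-J/2}$ and the contribution of $\omega$ are common to both models.
For the full model, what remains is
\[
\int_0^\infty\min\Big(\tau,\frac1\tau\Big)\min\Big(\frac\tau{\tau_+},\frac{\tau_+}\tau\Big)^J\min\Big(1,\frac{\tau_-}\tau\Big)^{|\cN|}\frac{d\tau}\tau.
\]
The function integrated against $d\tau/\tau$ is a power of $\tau$ between the break points $\tau_-<1<\tau_+$, and it decays polynomially outside them.
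Up to a logarithmic factor, the integral equals the largest value of this function at a break point.
The same is true of the integral over $\tau\ge\tau_-$.
For the face, the last factor is absent and this value is $1/\tau_+$.
Together with (\ref{gap}), this gives
\[
\BF=n^{\zeta\cI+o_P(1)}\max\Big\{\tau_+^{1-J}\tau_-^{J+1},\ \tau_+^{1-J}\tau_-^{|\cN|},\ (\tau_-/\tau_+)^{|\cN|}\Big\}.
\]
If $\zeta=0$, the maximum is at most $1/\tau_+\le n^{-1/6+o(1)}$, so $\BF\to0$.
If $\zeta>0$, both $\tau_+$ and $1/\tau_-$ are $n^{1/6+o(1)}$.
Since $J+|\cN|=p$, we get $\log\BF/\log n\to\cI(\zeta-\zeta^*)$ in probability.

\textbf{Step 5: The solution for $k=0$.}
The matrix $B$ is block diagonal over the segments, so (\ref{qp}) separates.
Consider segment $j$, with $m=m_j$, and index its times $u_j+h$ by $h$.
Then $B_{hh'}=\phi_h\psi_{h'}$ for $h\le h'$, where $\phi_h=h$ and $\psi_h=1-h/m$.
Row $h$ of $W$ has the entries $1-h/m$ and $h/m$ in columns $j$ and $j+1$, whenever these columns exist, and is zero elsewhere.
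Thus $f_h=2\chi_jB_{hh}/m$.

If $\chi_j\le0$, then $z^*=0$ on the segment.
If $\chi_j<0$, the perturbed linear term in Step 2 is a nonpositive vector plus $O_P(L^{-1/2})$.
In that case, $\hat\gamma_t=O_P(L^{-1/2})$ on the segment.

Let $\chi_j>0$.
For these $\phi$ and $\psi$, we have $a_h=1+2(h-1)(m-h)/m$, so that $q_m(h)=2/(a_ha_{h+1})$.
Summing the identities (\ref{tele}) with $\gamma=0$ gives
\[
\sum_{i=1}^{m-1}B_{hi}^2\,q_m(i)=\psi_h^2\frac{\phi_h\phi_{h+1}}{a_{h+1}}+\phi_h^2\frac{\psi_h\psi_{h+1}}{a_{h+1}}=B_{hh}.
\]
Hence $z_h=2\chi_jq_m(h)/m$ is the unconstrained minimizer, and it is positive.

In all cases, $z^*_h=2\chi_j^+q_m(h)/m$.
Substitution in (\ref{qp}) gives the stated value of $\cI$.
Substitution in (\ref{ghat}) and (\ref{mean}) gives (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:k}]
By Steps 1--4, it suffices to find $t\in\cN$ with $f_t>0$.
By (\ref{f}), $f_t$ has the sign of $\ip{d_1}{d_2}W_{t1}W_{t2}$.

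We first show that all $2\times2$ minors of $A^{-1}$ are positive.
We have $A_{ij}=(-1)^{i-j}A^+_{ij}$, where $A^+_{ij}=\binom{2k+2}{k+1+i-j}$.
By Jacobi's formula for complementary minors, each $2\times2$ minor of $A^{-1}$ is a minor of $A^+$ of order $p-2$, divided by $\det A$.
Its ordered row indices $i_a$ and column indices $j_a$ lie in $\{a,a+1,a+2\}$, so $|i_a-j_a|\le2\le k+1$.
By the Lindstr\"om--Gessel--Viennot lemma \citep{gv}, this minor counts the families of disjoint paths from $i_a$ to $j_a$ with $2k+2$ steps of size $\pm1/2$.
One such family is obtained when each path takes all its upward steps first.
Indeed, path $a$ is then at height $\min\{i_a+s/2,\ j_a+k+1-s/2\}$ after $s$ steps, which is strictly increasing in $a$.
The minor is therefore positive.

Block inversion gives $W=(A^{-1})_{\cN\cC}\{(A^{-1})_{\cC\cC}\}^{-1}$.
By Cramer's rule, $W_{t1}$ has the sign of $u_2-t$ and $W_{t2}$ has the sign of $t-u_1$.
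Their product is positive inside $[u_1,u_2]$ and negative outside, which proves the claim.
\end{proof}

\end{document}
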